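# Minimax rates for meta-analysis of model performance under known exponential tilts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity, specificity and area under the curve of a prediction model in a target population are identified from one study whose outcome distribution is a known exponential tilt of the target's. We determine how much is gained from $K$ such studies of size $n$. We assume that the tilts are distinct and nonzero, that each study covers the target population, that the covariate distributions are known, and that the outcome regression is Hölder of order $\alpha\le1$ in $d$ continuous covariates. For all $K$, $\alpha$ and $d$ we prove upper and lower bounds that match up to constants, in the worst case over covariate distributions. Root-$n$ estimation is possible exactly when $\alpha/d\ge1/(2K+2)$. Below this threshold the exponent has different forms for even and odd $K$, and for odd $K\ge3$ it has a second change point. The lower bound also holds when the target prevalence is known. Averaging asymptotically unbiased study-specific estimators of sensitivity with fixed weights cannot improve on the rate for one study.

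## 1 Introduction

A prediction model is often evaluated in several studies, none of which samples the population where it will be used. Steingrimsson, Wen, Voter and Dahabreh [1] show how such studies can be combined to estimate performance in a specified target population. To allow for failure of conditional exchangeability, they link each study to the target population by an exponential tilt. Each study then identifies the target sensitivity on its own. They propose a linear combination of study-specific plug-in estimators, with weights chosen for efficiency. This leaves open how accurate a combined estimator can be.

For one study, an influence function estimator under the tilt model is given in [2]. Its root-$n$ theory for a binary outcome requires the outcome regression to be estimated at rate $n^{-1/4}$, because the target is a nonlinear functional of that regression. For nonlinear integral functionals with smoothness-to-dimension ratio $\beta$, the classical rate is $n^{-1/2}\vee n^{-4\beta/(1+4\beta)}$ [3–7]. Moments that are orthogonal to order $K$ weaken the first-step requirement to $n^{-1/(2K+2)}$ [8, 9]. With the usual regression rate $n^{-\beta/(1+2\beta)}$, that requirement becomes $\beta\ge1/(2K)$. These results do not determine the optimal rate for several tilted studies.

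Here we find that rate for known, distinct, nonzero tilts, known covariate distributions and smoothness at most one. The root-$n$ threshold is $\beta=1/(2K+2)$, and each additional study improves the exponent until the threshold is reached. For $K=1$ we recover the classical exponent. Its natural extension, $(2K+2)\beta/\{1+(2K+2)\beta\}$, is unattainable below the threshold for every even $K$, and at low smoothness for every odd $K\ge3$. The main new argument is a lower bound in which the correlation between two outcomes is cancelled successively over about $\log n$ spatial scales.

Several ingredients come from earlier work. Shifted logistic functions are written as polynomials over a common denominator in the analysis of fixed effects logit models [10]. Duality between moment matching and approximation is a standard source of lower bounds [11]. Comparing mixtures cell by cell follows [4, 6], and placing the covariates on separated cells follows [12]. Our estimators are higher-order statistics, and the trade between two resolutions in Appendix C adapts the truncation used in [5, 7].

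## 2 Data and target parameters

We observe $K$ independent studies. Study $k$ consists of $n$ independent pairs $(X,Y)$, where $X\in[0,1]^d$ has distribution $P_k$ and $Y$ is binary with $\Pr[Y=1\mid X=x]=m_k(x)$. In the target population $X$ has distribution $Q$ and $\Pr[Y=1\mid X=x]=p(x)$. No target outcomes are observed.

Fix $B\ge1$, $L>0$, $0<\kappa<1/2$ and $0<\alpha\le1$. We make three assumptions.

**A1. Exponential tilts.** $\operatorname{logit}p=\operatorname{logit}m_k+\gamma_k$, where $\gamma_1,\dots,\gamma_K$ are fixed, distinct and nonzero. Equivalently,
$$
m_k=\phi_k(p),\qquad \phi_k(p)=\frac{p}{D_k(p)},\qquad D_k(p)=p+e^{\gamma_k}(1-p).
$$

**A2. Positivity.** $Q$ has no atoms, and $w_k=dQ/dP_k$ exists and is at most $B$ for every $k$.

**A3. Smoothness.** $\kappa\le p\le1-\kappa$ and $|p(x)-p(x')|\le L\|x-x'\|_\infty^\alpha$.

Assumption A1 is the binary-outcome model of [1, Section 6], with distinct nonzero tilts. Estimators may use the tilts, the covariate distributions and the constants in the assumptions. The function $p$ is unknown.

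Let $h$ be a fixed prediction model and $c_*$ a cut-point. Write $\theta(g)=\int gp\,dQ$, and let $\pi=\theta(1)$ be the target prevalence. Define
$$
g_1(x)=\mathbf 1\{h(x)>c_*\},\qquad g_2(x)=Q\{h<h(x)\}+\tfrac12Q\{h=h(x)\}.
$$
The target sensitivity, specificity and area under the curve (AUC) are
$$
\psi_{sens}=\frac{\theta(g_1)}{\pi},\qquad
\psi_{spec}=\frac{Q\{h\le c_*\}-\pi+\theta(g_1)}{1-\pi},\qquad
\psi_{auc}=\frac{\theta(g_2)-\pi^2/2}{\pi(1-\pi)}. \tag{1}
$$
In the AUC, ties count one half. Its formula follows because the comparison kernel and its transpose sum to one.

## 3 Lower bound for measures of model performance

Let $\beta=\alpha/d$. Set $r_K=1/2$ when $\beta\ge1/(2K+2)$, and otherwise set
$$
r_K=\begin{cases}
\dfrac{(2K+1)\beta}{1+2K\beta}, & K\text{ even},\\[2ex]
\dfrac{4\beta}{1+4\beta}, & K=1,\\[2ex]
\min\left\{\dfrac{8\beta}{1+8\beta},\ \dfrac{15\beta}{2+10\beta}\right\}, & K=3,\\[2ex]
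\min\left\{\dfrac{(2K+2)\beta}{1+(2K+2)\beta},\ \dfrac{(2K+1)\beta}{1+(2K-2)\beta}\right\}, & K\ge5\text{ odd}.
\end{cases} \tag{2}
$$
The second entry of the minimum applies when $\beta<1/40$ for $K=3$, and when $\beta<1/(6K+6)$ for odd $K\ge5$. Unless stated otherwise, constants depend only on $K,\gamma_1,\dots,\gamma_K,\alpha,d,L,\kappa$ and $B$.

The first theorem, proved in Appendix B, limits every estimator.

**Theorem 1.** *Assume A1, and let $h(x)=x_1$ and $c_*=1/2$. There is a constant $c>0$ with the following property. For all large $n$ there are a distribution $Q_n$ with Lebesgue density at most $2$ and a number $\pi_n$ such that, when $P_1=\dots=P_K=Q=Q_n$, each measure $\psi$ in (1) satisfies*
$$
\inf_{\widehat\psi}\ \sup_p\ \mathrm E|\widehat\psi-\psi|\ \ge\ c\,n^{-r_K}.
$$
*The supremum is over functions $p$ that satisfy A3 and have prevalence $\pi_n$.*

The estimator in Theorem 1 knows the tilts, the covariate distributions and the prevalence. The bound therefore also applies when the covariate distributions are estimated and the tilts are calibrated to a known prevalence, as in [1].

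The proof starts from two distributions of $p$ that give the same mean to every $m_k$ but different means to $p$. One outcome cannot distinguish them, but two outcomes with nearby covariates can. We cancel that pair correlation by mixing in functions that oscillate on a finer scale around an offset drawn on a coarser scale. Three nearby outcomes could detect such functions, so the two scales can be moved apart only a little at each step. After the last step, only extremely close pairs and rare triples carry information.

## 4 Estimation at the optimal rate

Appendix C constructs estimators that attain the lower bound.

**Theorem 2.** *Assume A1 and A2, with the tilts and covariate distributions known. For every known measurable $g:[0,1]^d\to[0,1]$ there is an estimator $\widehat\theta$ such that*
$$
\sup_{p\text{ satisfying A3}}\ \big[\mathrm E\{\widehat\theta-\theta(g)\}^2\big]^{1/2}\le C\,n^{-r_K}.
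$$
*The same bound is attained for each measure in (1), for every $h$ and $c_*$.*

Thus $n^{-r_K}$ is the minimax rate, in the worst case over known covariate distributions and prediction models. Table 1 gives examples.

**Table 1.** The exponent $r_K$ for a Lipschitz outcome regression ($\alpha=1$).

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=6$ |
|---|---|---|---|---|---|---|
| $d=6$ | 2/5 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $d=12$ | 1/4 | 5/16 | 2/5 | 9/20 | 1/2 | 1/2 |
| $d=50$ | 2/27 | 5/54 | 3/22 | 9/58 | 11/58 | 13/62 |

Parity enters as follows. Up to a common denominator, the $K$ studies provide unbiased observations of $1,p,\dots,p^K$, while the target requires $p^{K+1}$. If $p_1$ and $p_2$ are values at nearby points, then $(p_1-p_2)^{K+1}$ is small and its mixed terms are estimable from pairs. For odd $K$ the two remaining terms add and recover the missing power. For even $K$ they cancel in expectation.

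## 5 Pooling study-specific estimators

The improvement with $K$ is not available from a fixed average of study-specific estimators. The proof is in Appendix D.

**Theorem 3.** *Let $\beta<1/4$, and let $a_1,\dots,a_K$ be fixed numbers that sum to one. Suppose that $\widehat\psi_k$ estimates $\psi_{sens}$ from the sample of study $k$ alone, with known tilts and covariate distributions and unknown prevalence. Suppose also that each bias tends to zero uniformly under A1–A3. For $h(x)=x_1$, $c_*=1/2$ and large $n$,*
$$
\sup\ \Big[\mathrm E\Big(\sum_{k}a_k\widehat\psi_k-\psi_{sens}\Big)^2\Big]^{1/2}\ge c\,n^{-4\beta/(1+4\beta)},
$$
*where the supremum is over A1–A3 and $c>0$ may depend on the weights.*

For example, take five studies and a Lipschitz regression in twelve covariates. Such an average has worst-case error at least of order $n^{-1/4}$, whereas Theorem 2 gives $n^{-1/2}$.

The proposal in [1] also allows data-dependent weights, which Theorem 3 does not cover. Some restriction is needed, since arbitrary weights can reproduce any estimator whenever two of the study-specific estimates differ.

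## 6 Discussion

Under the tilt model, studies with different tilts observe different nonlinear transformations of one regression function. Using them jointly improves the rate of convergence whenever a single study does not already give the root-$n$ rate.

The results have three main limitations. First, the upper bound uses known tilts, covariate distributions and smoothness, and its constants are not uniform in the tilts. We do not claim that it remains attainable after calibration to a prevalence. Second, as in [12], the covariate distribution in the lower bound depends on $n$ and has gaps in its support. We have not proved the same bound for uniform covariates. Third, we have not determined the rates for $\alpha>1$.

## References

1. J. A. Steingrimsson, L. Wen, S. Voter, and I. J. Dahabreh, "Interpretable meta-analysis of model or marker performance," arXiv:2409.13458, 2024.
2. J. A. Steingrimsson, S. E. Robertson, and I. J. Dahabreh, "Sensitivity analysis for studies transporting prediction models," arXiv:2306.08084, 2023.
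3. P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, vol. 50, 1988.
4. L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Annals of Statistics*, vol. 23, 1995.
5. J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, 2008.
6. J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, "Semiparametric minimax rates," *Electronic Journal of Statistics*, vol. 3, 2009.
7. E. Tchetgen, L. Li, J. Robins, and A. van der Vaart, "Minimax estimation of the integral of a power of a density," *Statistics & Probability Letters*, vol. 78, 2008.
8. L. Mackey, V. Syrgkanis, and I. Zadik, "Orthogonal machine learning: power and limitations," *International Conference on Machine Learning*, 2018.
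9. S. Bonhomme, K. Jochmans, and M. Weidner, "Orthogonal moments in likelihood models," arXiv:2609.31561, 2026.
10. L. Davezies, X. D'Haultfœuille, and L. Laage, "Identification and estimation of average causal effects in fixed effects logit models," arXiv:2105.00879, 2021.
11. O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.
12. Y. Shen, C. Gao, D. Witten, and F. Han, "Optimal estimation of variance in nonparametric regression with random design," *Annals of Statistics*, vol. 48, 2020.
13. S. C. Milne, "Peano curves and smoothness of functions," *Advances in Mathematics*, vol. 35, 1980.

## Appendix A Preliminaries

Throughout, $n$ is large and $\lesssim$ denotes inequality up to a constant.

The polynomial $D=\prod_kD_k$ is positive on $[0,1]$. It has degree $K$ and leading coefficient $c_D=\prod_k(1-e^{\gamma_k})\ne0$. The functions $\phi_k$ have distinct poles, so $1,\phi_1,\dots,\phi_K$ are linearly independent. Counting dimensions gives
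$$
V:=\operatorname{span}\{1,\phi_1,\dots,\phi_K\}=\{P/D:\deg P\le K\}. \tag{A.1}
$$

For $\beta\le1/(2K+2)$ put
$$
r=r_K,\qquad \rho=n^{-r},\qquad \lambda=n\rho^2\in[1,n],\qquad \epsilon_a=(n\lambda^a)^{-\beta}\quad(0\le a\le1).
$$
Then
$$
\epsilon_0^2\le\epsilon_a\le\epsilon_0,\qquad \epsilon_{1/2}^2=\epsilon_0\epsilon_1, \tag{A.2}
$$
and
$$
\rho=\begin{cases}
\epsilon_0\epsilon_1^K,&K\text{ even},\\
\max\{\epsilon_1^{K+1},\ \epsilon_{1/2}^{K+2}\},&K=1,3,\\
\max\{\epsilon_1^{K+1},\ \epsilon_0^3\epsilon_1^{K-1}\},&K\ge5\text{ odd}.
\end{cases} \tag{A.3}
$$
Indeed, each product in (A.3) equals $n^{-e(r)}$ for a decreasing affine function $e$, and the fractions in (2) solve the equations $e(r)=r$. For $K=1$ the first entry of the maximum dominates, by (A.2).

## Appendix B Proof of Theorem 1

If $\beta\ge1/(2K+2)$, take $Q$ uniform and $p=1/2\pm c_0n^{-1/2}(x_1-1/2)$. These two functions have the same prevalence, and each measure differs between them by order $c_0n^{-1/2}$. The Kullback–Leibler divergence between the data distributions is $O(c_0^2)$, so the two-point bound applies for small $c_0$.

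Now let $\beta<1/(2K+2)$. By (A.3), one of the following cases holds.

- **Case 1.** $K$ is odd and $\rho=\epsilon_1^{K+1}$. Put $(N,\ell)=(K+1,0)$.
- **Case 2.** $\rho=\epsilon_0^{N-\ell}\epsilon_1^\ell$, where either $K$ is even and $(N,\ell)=(K+1,K)$, or $K\ge5$ is odd and $(N,\ell)=(K+2,K-1)$.
- **Case 3.** $K=3$ and $\rho=\epsilon_{1/2}^5$. Put $(N,\ell)=(5,2)$.

### B.1 Matching one outcome and two outcomes

Fix $p_0\in(\kappa,1-\kappa)$ with $D'(p_0)\ne0$. In this appendix all functions of $p$ are written as functions of $t=p-p_0$. In particular, $D(0)$ and $D'(0)$ are nonzero. For $f,g\in V$ define
$$
C_{f,g}(y,z)=\tfrac14\{f(y+z)-f(y-z)\}\{g(y+z)-g(y-z)\}.
$$
This is the covariance of $f(y+z\xi)$ and $g(y+z\xi)$ for a uniform random sign $\xi$.

**Lemma 1.** *There is a linear combination $\mathcal Z$ of derivatives of order at most $N$ at $0$ such that $\mathcal Zt=1$ and $\mathcal Zf=0$ for all $f\in V$. In Cases 2 and 3 it can be chosen so that*
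$$
\mathcal Z(fg)=\mathcal S\,C_{f,g}\qquad\text{for all }f,g\in V,
$$
*where $\mathcal S$ is a linear combination of the derivatives $\partial_y^i\partial_z^j$ at $(0,0)$ with $i+j\le N$ and $j\le\ell$.*

*Proof.* In Case 1 take $\mathcal ZF=(FD)^{(K+1)}(0)/\{(K+1)!\,c_D\}$.

In the other cases the requirements form a linear system in the coefficients of $(\mathcal Z,\mathcal S)$. Suppose it has no solution. Then the linear form $\mathcal Zt$ is a combination of the homogeneous constraints. Hence there are finitely many $f_0,f_\nu,g_\nu\in V$ such that
$$
t=f_0(t)+\sum_\nu f_\nu(t)g_\nu(t)+O(|t|^{N+1}),
$$
and such that all derivatives allowed in $\mathcal S$ vanish on $\sum_\nu C_{f_\nu,g_\nu}$.

Put $t_1=y+z$, $t_2=y-z$ and
$$
R=t_1+t_2-f_0(t_1)-f_0(t_2)-\sum_\nu\{f_\nu(t_1)g_\nu(t_2)+f_\nu(t_2)g_\nu(t_1)\}.
$$
Then $R=4\sum_\nu C_{f_\nu,g_\nu}+O(\|(y,z)\|^{N+1})$. Since $R$ is even in $z$ and $\ell$ is even, its Taylor polynomial of degree $N$ is divisible by $z^{\ell+2}$.

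By (A.1), $P=R\,D(t_1)D(t_2)$ is a symmetric polynomial of degree $K+1$ in $t_1$, and the coefficient of $t_1^{K+1}$ is $c_DD(t_2)$. Every homogeneous part of $P$ of degree at most $N$ is divisible by $(t_1-t_2)^{\ell+2}$.

If $K$ is even, the part of degree $K+1$ is divisible by $(t_1-t_2)^{K+2}$ and so vanishes. But it contains $c_DD(0)t_1^{K+1}$, a contradiction.

If $K$ is odd, the part of degree $K+2$ is symmetric and divisible by $(t_1-t_2)^{K+1}$. It is therefore a multiple of $(t_1-t_2)^{K+1}(t_1+t_2)$. It has no term $t_1^{K+2}$, so it vanishes. But it contains $c_DD'(0)t_1^{K+1}t_2$, again a contradiction. ∎

Let $M=\lceil1/\beta\rceil$. For a signed measure $S$, write $S^\pm$ for its positive and negative parts and $\|S\|$ for their total mass.

**Lemma 2.** *Let $0<\delta'\le\delta$ be small. There is a finitely supported signed measure $Z$ on $[-\delta,\delta]$, with $\|Z\|\lesssim\delta^{-N}$, that agrees with $\mathcal Z$ on polynomials of degree at most $M$ and on all products $fg$ with $f,g\in V$.*

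*In Cases 2 and 3 there is also a finitely supported signed measure $S$ on $[-\delta,\delta]\times[-\delta',\delta']$, with $\|S\|\lesssim\delta^{\ell-N}(\delta')^{-\ell}$, that agrees with $\mathcal S$ on polynomials of degree at most $M$ and on all $C_{f,g}$.*

*Proof.* Let $W=D(y+z)^2D(y-z)^2$. The functions on which $S$ must agree with $\mathcal S$ have the form $P/W$ with $\deg P\le M+4K$. By Leibniz' rule, $\mathcal S(P/W)$ is a fixed combination of the values $\partial_y^i\partial_z^jP(0,0)$ with $i+j\le N$ and $j\le\ell$.

Lagrange interpolation on a fixed product grid, scaled to the rectangle, expresses each such derivative through values of $P$. The coefficients are $O(\delta^{-i}(\delta')^{-j})=O(\delta^{\ell-N}(\delta')^{-\ell})$. Multiplying them by the values of $W$ gives $S$. The same argument with denominator $D^2$ gives $Z$. ∎

### B.2 The covariate distribution

Let $\Lambda=2^d$. Choose an integer $I\ge0$, a power $J$ of $\Lambda$, and numbers $u_i,v_i,j_i$ for $0\le i\le I$ as follows.

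| Case | $I$ | $J$ | $u_i$ | $v_i$ | $j_i$ |
|---|---|---|---|---|---|
| 1 | $I=0$ | $\asymp n\lambda$ | $J$ | $J$ | $0$ |
| 2 | $\Lambda^{9I}\asymp\lambda$ | $\asymp n\Lambda^{5I}$ | $J\Lambda^{-5i}$ | $J\Lambda^{4i}$ | $I-i$ |
| 3 | $\Lambda^{10I}\asymp\lambda$ | $\asymp n\Lambda^{5I}$ | $J\Lambda^{-4i}$ | $J\Lambda^{5i}$ | $i$ |

In every case,
$$
u_I\gtrsim n,\qquad v_I\asymp n\lambda,\qquad u_iv_i\gtrsim n^2\lambda\,2^{j_i},\qquad \rho\,(u_i^{N-\ell}v_i^{\ell})^\beta\lesssim2^{-\beta j_i}. \tag{B.1}
$$
Case 1 is immediate. In Case 2, use $u_i\asymp n\Lambda^{5j_i}$, $v_i\asymp n\lambda\Lambda^{-4j_i}$ and $4\ell-5(N-\ell)\ge1$. In Case 3, use $J\asymp n\lambda^{1/2}$ and $u_i^3v_i^2=J^5\Lambda^{-2i}$.

Starting from $[0,1]^d$, construct successively finer families of cubes
$$
\mathcal U_I,\ \dots,\ \mathcal U_1,\ \mathcal U_0=\mathcal W_0,\ \mathcal W_1,\ \dots,\ \mathcal W_I,
\qquad |\mathcal U_i|=u_i,\quad|\mathcal W_i|=v_i.
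$$
To form a family with index $i$, cut each cube of the preceding family into congruent subcubes. Then shrink each subcube about its centre by the factor $1-\eta_i$, where $\eta_i=1/\{8d(1+j_i)^2\}$.

The total volume lost is at most $2d\sum_i\eta_i<1/2$. Let $Q$ be uniform on the union of $\mathcal W_I$. Its density is at most $2$, and the cubes in any one family have equal mass. Distinct cubes of $\mathcal U_i$ are at distance $\gtrsim\eta_iu_i^{-1/d}$, and distinct cubes of $\mathcal W_i$ are at distance $\gtrsim\eta_iv_i^{-1/d}$.

For a small constant $c_1$ put
$$
\delta_i=c_1\eta_i^\alpha u_i^{-\beta},\qquad\delta_i'=c_1\eta_i^\alpha v_i^{-\beta}.
$$
Take $Z$ from Lemma 2 with $\delta=\delta_0$, and for $1\le i\le I$ take $S_i$ with $(\delta,\delta')=(\delta_i,\delta_i')$. By (B.1),
$$
\|Z\|+\sum_{i=1}^I\|S_i\|\ \lesssim\ \rho^{-1}\sum_{j\ge0}(1+j)^{2N}2^{-\beta j}.
$$
The left side is therefore at most $C_1/\rho$ for a constant $C_1$.

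### B.3 The priors

Let $\sigma_0=c_0\rho$, where $c_0\le1/C_1$ will be chosen later. Define $\sigma_i$ by $1/\sigma_i=1/\sigma_{i-1}+\|S_i\|$. Then $\sigma_0/2\le\sigma_i\le\sigma_0$.

We define distributions $\mu_i^+$ and $\mu_i^-$ for a function $t$ on the support of $Q$ within one cube of $\mathcal U_i$. Under $\mu_0^\pm$ the function is constant. Its value has distribution $\sigma_0Z^\pm$, with the remaining mass at zero. Since $\int dZ=0$, the two distributions differ by $\sigma_0Z$.

For $i\ge1$, let $\bar\mu_{i-1}^\pm$ use independent copies of $\mu_{i-1}^\pm$ on the subcubes from $\mathcal U_{i-1}$. Let $G_j(y,z)$ be the distribution of $y+z\xi$, where $\xi$ takes independent uniform signs on the cubes of $\mathcal W_j$. Set
$$
\mu_i^\pm=\frac{\sigma_i}{\sigma_{i-1}}\bar\mu_{i-1}^\pm+\sigma_i\int G_i\,dS_i^\pm+\sigma_i\int G_{i-1}\,dS_i^\mp .
$$
These are probability measures by the definition of $\sigma_i$, and
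$$
\mu_i^+-\mu_i^-=\frac{\sigma_i}{\sigma_{i-1}}(\bar\mu_{i-1}^+-\bar\mu_{i-1}^-)+\sigma_i\int(G_i-G_{i-1})\,dS_i. \tag{B.2}
$$
By induction, the mean of $t(x)$ under $\mu_i^\pm$ does not depend on $x$, and the two means differ by $\sigma_i$.

Define two priors $\nu^\pm$ by drawing $t$ independently on the cubes of $\mathcal U_I$. The prior $\nu^\pm$ uses $\mu_I^\pm$ where $x_1>1/2$ and $\mu_I^\mp$ where $x_1<1/2$.

We check that every realization is Hölder. A realization partitions the support into blocks, each given by a cube of some $\mathcal U_i$. On such a block $t=y+z\xi$, where $|y|\le\delta_i$, $|z|\le\delta_i'$, and $\xi$ is constant on the cubes of $\mathcal W_i$.

If $x,x'$ lie in the same block and $t(x)\ne t(x')$, they lie in different cubes of $\mathcal W_i$. For small $c_1$ this gives $|t(x)-t(x')|\le2\delta_i'\le L\|x-x'\|_\infty^\alpha$. If $x'$ lies outside the block of $x$, then $|t(x)|\le2\delta_i\le(L/2)\|x-x'\|_\infty^\alpha$. The same bound holds for $|t(x')|$, using the block of $x'$.

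Thus $t$ has Hölder constant $L$ on the support, and $|t|\lesssim n^{-\beta}$. Since $\alpha\le1$, it extends to $[0,1]^d$ with the same two bounds.

### B.4 The distribution of the outcomes

For now let $p=p_0+t$. Fix $q$ sample points in one cube of $\mathcal U_i$, together with their study labels. Let $\Delta_i$ be the difference between the distributions of their outcomes under $\mu_i^+$ and $\mu_i^-$. For $j\ge1$, call three points a *$j$-triple* if they lie in one cube of $\mathcal U_j$ and two of them share a cube of $\mathcal W_{j-1}$.

**Lemma 3.**

*(a) If $q=2$ and the points share a cube of $\mathcal W_i$, then $\Delta_i=\sigma_i\mathcal Z(fg)$, where $f,g\in V$ are the likelihoods of the two outcomes.*

*(b) If no two points share a cube of $\mathcal W_i$ and there is no $j$-triple with $j\le i$, then $\Delta_i=0$.*

*(c) In all cases $\|\Delta_i\|\le C^q\sigma_0$, with $C$ independent of $i$, $n$ and $c_0$.*

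*Proof.* For $i=0$, parts (a) and (b) follow from Lemmas 1 and 2. We proceed by induction using (B.2).

In (a), the two points receive a common sign under both $G_i$ and $G_{i-1}$. The second term of (B.2) contributes zero, and the first contributes $\sigma_i\mathcal Z(fg)$.

In (b), suppose first that no two points share a cube of $\mathcal W_{i-1}$. The first term contributes zero by induction. So does the second, because all signs are independent under both $G_i$ and $G_{i-1}$.

Otherwise two points share a cube of $\mathcal W_{i-1}$, and the absence of an $i$-triple forces $q=2$. By (a), the first term contributes $\sigma_i\mathcal Z(fg)$. The two signs are independent under $G_i$ and equal under $G_{i-1}$. Hence the second term contributes $-\sigma_i\int C_{f,g}\,dS_i=-\sigma_i\mathcal Z(fg)$, and the sum is zero.

For (c), let $F(y,z)$ be the probability of a given outcome vector under $G_j(y,z)$. It is an average of products of $q$ smooth factors, so its derivatives of order at most $M+1$ are bounded by $C^q$. Taylor's theorem and Lemma 2 give, with a larger $C$,
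$$
\Big|\int F\,dS_i\Big|\le C^q\big(1+\|S_i\|\delta_i^{M+1}\big)\lesssim C^q,
$$
because $\|S_i\|\lesssim n^{1/2}$ and $\delta_i^{M+1}\lesssim n^{-1}$. The same argument applies to $Z$. Summing over outcome vectors, both $\Delta_0$ and the contribution of the second term of (B.2) have norm at most $C_2^q\sigma_0$.

Let $n_j$ count the pairs that share a cube of $\mathcal W_j$. We have $\Delta_0=0$ if $n_0=0$, and the second term of (B.2) contributes zero if $n_i=n_{i-1}$. Total variation is subadditive over products, so induction gives
$$
\|\Delta_i\|\le C_2^q\sigma_0(2n_0-n_i)\le q^2C_2^q\sigma_0 .
$$
This proves (c). ∎

Given all covariates, the outcomes in different cubes of $\mathcal U_I$ are independent under either prior. In a cube with $q$ points every outcome vector has probability at least $c^q$. By Lemma 3(c), the squared Hellinger distance for that cube is at most $C^q\sigma_0^2$. By Lemma 3(b), it is zero unless the cube contains a pair in one cube of $\mathcal W_I$ or an $i$-triple for some $i$.

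A given pair shares a cube of $\mathcal W_I$ with probability $1/v_I$. A given triple is an $i$-triple with probability at most $3/(u_iv_{i-1})\lesssim1/(u_iv_i)$. Given the positions of the pair or triple, the number of other points in its cube of $\mathcal U_I$ is binomial with mean at most $Kn/u_I\lesssim1$. The conditional mean of $C^q$ is therefore bounded.

Sum over pairs and triples and use (B.1). The squared Hellinger distance between the two distributions of the full data is at most a constant times
$$
\sigma_0^2\Big(\frac{n^2}{v_I}+\sum_{i=1}^I\frac{n^3}{u_iv_i}\Big)\lesssim\frac{\sigma_0^2n}{\lambda}=c_0^2 .
$$
Choose $c_0$ so that their total variation distance is at most $1/4$.

### B.5 Fixing the prevalence

The mean $\bar t$ of $\int t\,dQ$ is the same under $\nu^+$ and $\nu^-$. Put $\zeta=\int t\,dQ-\bar t$, and now take
$$
p=p_0+t-\zeta .
$$
For large $n$ this function satisfies A3, and its prevalence is exactly $\pi_n=p_0+\bar t$.

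By independence across cubes, $\operatorname{Var}\int gt\,dQ\lesssim n^{-2\beta}/u_I=o(1/n)$ whenever $|g|\le1$. In particular, $\mathrm E|\zeta|=o(n^{-1/2})$. For fixed $t$, subtracting $\zeta$ changes the data distribution by $O(\sqrt n|\zeta|)$ in total variation. The two new mixtures are therefore at distance at most $1/2$ for large $n$.

The prior means of $\theta(g)$ differ by $\sigma_I\int g\operatorname{sign}(x_1-1/2)\,dQ$. This equals $\sigma_I/2$ for $g_1$. It equals $\sigma_I/4$ for $g_2$, because $g_2(X)$ is uniform and $Q\{x_1>1/2\}=1/2$.

At fixed prevalence, each measure in (1) is affine in $\theta(g_1)$ or $\theta(g_2)$, with slope at least one. Its prior means $\psi^\pm$ thus differ by at least $\sigma_0/8$, and $\mathrm E_{\nu^\pm}|\psi-\psi^\pm|=o(n^{-1/2})$. For any estimator, the two-point inequality gives
$$
\mathrm E_{\nu^+}|\widehat\psi-\psi|+\mathrm E_{\nu^-}|\widehat\psi-\psi|\ \ge\ \tfrac12|\psi^+-\psi^-|-o(n^{-1/2})\ \gtrsim\ \rho .
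$$
This proves Theorem 1. ∎

## Appendix C Proof of Theorem 2

In this appendix, "error" means root mean squared error, uniformly under the assumptions.

The claim for (1) follows from the claim for $\theta$ by truncating the estimates of $\pi$ and $\theta(g)$ to $[\kappa,1-\kappa]$ and $[0,1]$. Also $\theta(g)=\theta(1+g)-\theta(1)$, and the probability measure proportional to $(1+g)\,dQ$ satisfies A2 with constant $2B$. It therefore suffices to estimate $\int p\,dQ$. Decreasing $\alpha$ enlarges the class in A3, so we may assume $\beta\le1/(2K+2)$.

### C.1 Partitions and estimable products

There is a surjection $\Gamma:[0,1]\to[0,1]^d$ that is Hölder of order $1/d$ [13]. Since $Q$ has no atoms, $s\mapsto Q(\Gamma[0,s])$ is continuous. Cutting the curve at the dyadic quantiles of this function, and assigning each point to the first piece that visits it, gives nested partitions into $2^j$ cells of equal mass. In each partition the $d$th powers of the cell diameters have a bounded sum.

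*Level $a$* denotes the partition with $2^{\lfloor\log_2(n\lambda^a)\rfloor}$ cells. Let $\Pi_a$ be conditional expectation under $Q$ given this partition. Let $\omega_a(x)\le1$ be the diameter of the cell containing $x$, raised to the power $\alpha$. Then $\|\omega_a\|_{L^{1/\beta}(Q)}\lesssim\epsilon_a$, and Hölder's inequality gives
$$
\|\omega_{a_1}\cdots\omega_{a_j}\|_{L^{(2K+2)/j}(Q)}\lesssim\epsilon_{a_1}\cdots\epsilon_{a_j}\qquad(j\le2K+2). \tag{C.1}
$$

Define $\tau=\phi_1^{-1}(\Pi_0m_1)$. It is constant on cells of level $0$, and $|p-\tau|\le L\omega_0$ because $\phi_1$ is increasing.

**Lemma 4.** *Let $\varphi$ be smooth on $[0,1]$, let $f_1,f_2,f_3\in V$, and let $0\le a\le b\le1$. Then*
$$
\int\varphi(\tau)\,\Pi_bf_1(p)\,\Pi_bf_2(p)\,\Pi_af_3(p)\,dQ
$$
*can be estimated with error $\lesssim(\lambda^{a+b}/n)^{1/2}$, uniformly in $a$ and $b$.*

*Proof.* By linearity we may take each $f_j(p)$ to be $1$ or some $m_k$. Split each study into a fixed number of folds of size $n'\asymp n$. From one fold of study $k$, estimate $\Pi_am_k$ on a cell $A$ by
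$$
\frac1{n'Q(A)}\sum_iw_k(X_i)Y_i\mathbf 1\{X_i\in A\}.
$$
The estimation error $e$ has mean zero. By A2, for every $H\in L^2(Q)$,
$$
\mathrm E\Big(\int He\,dQ\Big)^2\lesssim\frac1n\int H^2dQ,\qquad \mathrm E\,e(x)^2\lesssim\lambda^a. \tag{C.2}
$$

Consider $\int H\prod_{j=1}^l\Pi_{a_j}m_{k_j}\,dQ$, where $H$ is known and bounded, $l$ is bounded, and $a_1\ge\dots\ge a_l$. Estimate each factor on a separate fold and expand the product in the independent errors. In each term containing an error, apply the first bound in (C.2) conditionally to the error with the smallest index, and the second bound to the other errors. The total error is $\lesssim(\lambda^{a_2+\dots+a_l}/n)^{1/2}$. In particular, extra factors of level $0$ do not change the order.

It remains to handle $\varphi(\tau)$. On another fold, estimate $m_1$ in the same way on the partition with about $\sqrt n$ cells, and truncate to $[0,1]$. Call the result $\widetilde m$, and let $M=\lceil1/\beta\rceil$. Then
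$$
\mathrm E\Big(\int|\Pi_0m_1-\widetilde m|^MdQ\Big)^2\lesssim n^{-1}.
$$
Indeed, the approximation part of the integral is bounded by a constant times the mean $d$th power of the cell diameters, which is $O(n^{-1/2})$. The stochastic part is bounded by one and has pointwise fourth moment $O(n^{-1})$.

Now replace $\varphi(\tau)=(\varphi\circ\phi_1^{-1})(\Pi_0m_1)$ by its Taylor polynomial of degree $M-1$ about $\widetilde m$. This costs $O(n^{-1/2})$. Given $\widetilde m$, the result is a polynomial in $\Pi_0m_1$ with known bounded coefficients, and the bound for products applies. ∎

A *kernel* is a fixed smooth function of $(\tau,p_1,\dots,p_j)\in[0,1]^{j+1}$. We write it in the variables $t_i=p_i-\tau$ and suppress $\tau$. All polynomial coefficients below may be smooth functions of $\tau$.

A kernel has *order at least $N$* if its derivatives in $t$ of order less than $N$ vanish at $t=0$. It is *elementary* if it equals $P(t_1,\dots,t_j)/\prod_iD(p_i)$, where $P$ has degree at most $K$ in each variable. By (A.1), an elementary kernel is a finite sum of terms $\varphi(\tau)\prod_if_i(p_i)$ with $f_i\in V$.

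Let $[\Phi]_b(x)$ be the mean of the kernel $\Phi$ when $p_i=p(X_i)$ and the $X_i$ are drawn independently from $Q$ conditioned on the level-$b$ cell of $x$. Put $\langle\Phi\rangle_b=\int[\Phi]_b\,dQ$. For a kernel in one variable this does not depend on $b$, and we omit the subscript.

### C.2 An estimator based on pairs

Put $H_l=(t_1-t_2)^l$ for even $l$, and $H_l=(t_1-t_2)^{l-1}(t_1+t_2)$ for odd $l$.

**Lemma 5.** *For each kernel $F$ in one variable there is an elementary kernel $T$ in two variables such that, for all $b\in[0,1]$,*
$$
\big\|[F]_b-[T]_b\big\|_{L^{(2K+2)/(2K+1)}(Q)}\lesssim\chi_b:=\begin{cases}\epsilon_0\epsilon_b^K,&K\text{ even},\\ \epsilon_b^{K+1}+\epsilon_0^3\epsilon_b^{K-1},&K\text{ odd}.\end{cases}
$$

*Proof.* The polynomials $(t_1t_2)^jH_l$ have leading monomials $t_1^{j+l}t_2^j$, so they form a basis of the symmetric polynomials. Expand in this basis the Taylor polynomial of degree $2K$ of
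$$
\tfrac12\{F(t_1)+F(t_2)\}D(p_1)D(p_2).
$$
Let $T$ be the sum of the terms with $j+l\le K$, divided by $D(p_1)D(p_2)$.

Each omitted term has $j+l\ge K+1$. On a cell of level $b$ it is $O(\omega_0^{2j}\omega_b^l)$ for even $l$, and $O(\omega_0^{2j+1}\omega_b^{l-1})$ for odd $l$. The Taylor remainder obeys the bound for $(j,l)=(K,1)$.

Apply (C.1) and $\epsilon_0^2\le\epsilon_b$. Terms with even $l$ contribute $O(\epsilon_b^{K+1})$, and terms with odd $l$ contribute $O(\epsilon_0\epsilon_b^K)$. This settles even $K$. If $K$ and $l$ are both odd, then either $j=0$ and $l\ge K+2$, which gives $O(\epsilon_b^{K+1})$, or $j\ge1$, which gives $O(\epsilon_0^3\epsilon_b^{K-1})$. ∎

Apply Lemma 5 to $F=p$ with $b=1$, and estimate $\langle T\rangle_1$ by Lemma 4 with $a=0$ and $f_3=1$. The error is $\lesssim\chi_1+\rho$. By (A.3), this proves Theorem 2 when $K\notin\{1,3\}$. It also proves the theorem when $r=1/2$, since then $\epsilon_0=\epsilon_1$.

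### C.3 One or three studies

Let $K\in\{1,3\}$ and $r<1/2$. Call a functional *good* if it can be estimated with error $O(\rho)$. By (A.2) and (A.3),
$$
\max\big\{\epsilon_1^{K+1},\ \epsilon_{1/2}^{K+2},\ \epsilon_0^{2K+2},\ \epsilon_0^{2K-2}\epsilon_1^2,\ \epsilon_0^K\epsilon_{1/2}^3\big\}\le\rho. \tag{C.3}
$$
In particular, kernels of order at least $2K+2$ contribute $O(\rho)$.

We use the following decomposition twice. Expanding $FD$ to degree $K$ writes any one-variable kernel $F$ of order at least one as $F^e+F^*$. Here $F^e$ is elementary of order at least one, and $F^*$ has order at least $K+1$.

**Step 1.** *If $F$ and $G$ have order at least one, then $\langle F(t_1)G(t_2)\rangle_{1/2}$ is good.*

We have $F\otimes G=F\otimes G^e+F^e\otimes G^*+F^*\otimes G^*$, and the last term has order at least $2K+2$. By symmetry we may therefore assume that $G$ is elementary.

Let $I=\lceil\log_2\lambda\rceil$, so that $\sqrt2\le\lambda^{1/I}\le2$, and put
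$$
a_i=\frac12-\frac{i}{2I},\qquad b_i=\frac12+\frac{3i}{8I}\qquad(0\le i\le I).
$$
Write $[G]_{1/2}=\sum_iG_i$, where $G_i=[G]_{a_i}-[G]_{a_{i+1}}$ for $i<I$ and $G_I=[G]_0$. Then $\|G_i\|_{L^{2K+2}(Q)}\lesssim\epsilon_{a_i}$. Since $G_i$ is constant on cells of level $b_i$,
$$
\langle F(t_1)G(t_2)\rangle_{1/2}=\sum_i\int[F]_{b_i}G_i\,dQ .
$$

Replace $[F]_{b_i}$ by $[T]_{b_i}$ from Lemma 5, and estimate each term by Lemma 4. The estimation errors sum to $O(\rho\sum_i\lambda^{-i/(16I)})=O(\rho)$. The replacement costs $O(\sum_i\epsilon_{a_i}\chi_{b_i})$.

Summing geometric series gives $\sum_i\epsilon_{a_i}\lesssim\epsilon_0$, and $\sum_i\epsilon_{a_i}\epsilon_{b_i}^j\lesssim\epsilon_{1/2}^{j+1}$ for $j\ge2$. The cost is thus $O(\epsilon_{1/2}^3+\epsilon_0^4)$ for $K=1$ and $O(\epsilon_{1/2}^5+\epsilon_0^3\epsilon_{1/2}^3)$ for $K=3$. Both are $O(\rho)$ by (C.3).

**Step 2.** *If $F$ has order at least $K+3$, then $\langle F\rangle$ is good.*

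Let $N\ge K+3$. Since $K+3$ is even, $H_N=O(\omega_{1/2}^{K+3})$ on cells of level $1/2$, and so $\langle\varphi(\tau)H_N\rangle_{1/2}=O(\rho)$. Also $H_N$ equals $t_1^N+t_2^N$ plus mixed monomials, which are covered by Step 1. Hence $\langle\varphi(\tau)t^N\rangle$ is good. Taylor expansion of $F$ to degree $2K+1$ finishes the step.

**Step 3.** *If $F_1,F_2,F_3$ have order at least one, then $\langle F_1(t_1)F_2(t_2)F_3(t_3)\rangle_{1/2}$ is good.*

If all three are elementary, use Lemma 4 with $a=b=1/2$. By the decomposition, it remains to treat the case where one factor, say $F_1$, has order at least $K+1$. With bars denoting $\Pi_{1/2}$,
$$
\overline{\textstyle\prod_i(F_i-\bar F_i)}=\overline{F_1F_2F_3}-\bar F_1\overline{F_2F_3}-\bar F_2\overline{F_1F_3}-\bar F_3\overline{F_1F_2}+2\bar F_1\bar F_2\bar F_3 .
$$
The left side is $O(\omega_0^K\omega_{1/2}^3)$ by the mean value theorem, so its integral is $O(\rho)$. The integral of the first term on the right is good by Step 2, and those of the next three are good by Step 1. Hence the integral of the last term is good.

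**Step 4.** *If $F$ has order at least $K+2$, then $\langle F\rangle$ is good.*

The polynomial $(t_1-t_2)^{K+1}(t_1+t_2-2t_3)$ is $O(\omega_{1/2}^{K+2})$ on cells of level $1/2$. It equals $t_1^{K+2}+t_2^{K+2}$ plus mixed monomials, which are covered by Steps 1 and 3. Hence $\langle\varphi(\tau)t^{K+2}\rangle$ is good. Step 2 covers the rest of $F$.

**Step 5.** *If $\Phi(t_1,t_2)$ is symmetric and has order at least $K+2$, then $\langle\Phi\rangle_1$ is good.*

Suppose first that its order is also at least $2K$. The kernel
$$
\Phi(t_1,t_2)-\tfrac12\{\Phi(t_1,t_1)+\Phi(t_2,t_2)\}
$$
is symmetric and vanishes on the diagonal. It is therefore $O(\omega_0^{2K-2}\omega_1^2)$ on cells of level $1$, and the claim follows from (C.3) and Step 4.

This leaves only homogeneous symmetric polynomials of degree five, when $K=3$. They are spanned by $t_1^5+t_2^5$, $H_5$ and $t_1^2t_2^2(t_1+t_2)$. The first is covered by Step 4, and the second is $O(\omega_1^4)$. The third becomes elementary on multiplication by $D(\tau)^2/\{D(p_1)D(p_2)\}$, which changes it only by a symmetric kernel of order at least six.

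**Conclusion.** Let $F=t^{K+1}/D(p)$. Since $K+1$ is even,
$$
\frac{D(\tau)(t_1-t_2)^{K+1}}{D(p_1)D(p_2)}=F(t_1)+F(t_2)+\Phi+T,
$$
where $T$ is elementary and
$$
\Phi=F(t_1)\Big\{\frac{D(\tau)}{D(p_2)}-1\Big\}+F(t_2)\Big\{\frac{D(\tau)}{D(p_1)}-1\Big\}.
$$
Apply $\langle\cdot\rangle_1$. The left side gives $O(\epsilon_1^{K+1})=O(\rho)$. The term $\langle T\rangle_1$ is good by Lemma 4, and $\langle\Phi\rangle_1$ is good by Step 5. Hence $\langle F\rangle$ is good. Finally, $p-c_DF$ is elementary, so $\int p\,dQ$ is good. This proves Theorem 2. ∎

## Appendix D Proof of Theorem 3

Construct $Q$ as in Appendix B.2 from just two families, each with shrinkage factor $1-1/(8d)$. The first has $\Lambda$ cubes, and the second has $J\asymp n^{2/(1+4\beta)}$ cubes. Let every $P_k$ equal $Q$, and put $\delta=c_1J^{-\beta}$. Then $\delta^2\asymp n^{-4\beta/(1+4\beta)}$ and $n^2\delta^4\lesssim J$. Let $R$ be the supremum in the theorem, which we may assume finite.

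Let $p_u$ equal $1/2$ on the part of the support with $x_1<1/2$, and equal $u$ on the rest. Let $p_{u,\xi}$ replace $u$ by $u+\delta\xi$, with independent uniform signs on the fine cubes. For small $c_1$ and for $u$ in a small fixed interval around $1/2$, both extend to functions satisfying A3.

The sensitivity of $p_u$ is $s(u)=u/(u+1/2)$. The mean sensitivity of $p_{u,\xi}$ is $s(u)+O(\delta J^{-1/2})=s(u)+o(\delta^2)$. Let $b_k(u)$ be the bias of $\widehat\psi_k$ at $p_u$.

Define $u_k$ by $\phi_k(u_k)=\{\phi_k(u+\delta)+\phi_k(u-\delta)\}/2$. Since $\phi_k''/(2\phi_k')=-D_k'/D_k$,
$$
u_k=u-\delta^2D_k'(u)/D_k(u)+O(\delta^4),\qquad du_k/du=1+O(\delta^2).
$$

Compare the distribution of study $k$ under the mixture of the $p_{u,\xi}$ with its distribution under $p_{u_k}$. With $\xi'$ an independent copy of $\xi$, the second moment of the likelihood ratio is
$$
\mathrm E\Big(1+\frac{A}{J}\sum_{j\le J/2}\xi_j\xi_j'\Big)^n\le\exp\Big(\frac{n^2A^2}{4J}\Big)\lesssim1,
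$$
where
$$
A=\frac{\{\phi_k(u+\delta)-\phi_k(u-\delta)\}^2}{4\phi_k(u_k)\{1-\phi_k(u_k)\}}=O(\delta^2).
$$
The studies are independent, so $a_k\widehat\psi_k$ has standard deviation at most $R$ at $p_{u_k}$. By the Cauchy–Schwarz inequality, its mean under the mixture is $a_k\{s(u_k)+b_k(u_k)\}+O(R)$.

The pooled estimator has bias at most $R$ in absolute value at every $p_{u,\xi}$ and at $p_u$. Subtracting the bias at $p_u$ from the mean bias under the mixture gives, uniformly in $u$,
$$
-\delta^2s'(u)\sum_ka_k\frac{D_k'(u)}{D_k(u)}+\sum_ka_k\{b_k(u_k)-b_k(u)\}=O(R)+o(\delta^2). \tag{D.1}
$$

The rational function $\sum_ka_kD_k'/D_k$ is not identically zero, because the poles are distinct and some $a_k$ is nonzero. Integrate (D.1) against a fixed smooth function $\varphi$, compactly supported in the interval, for which the first term has nonzero integral. A change of variables gives
$$
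\int\varphi(u)\{b_k(u_k)-b_k(u)\}\,du=O(\delta^2\|b_k\|_\infty)=o(\delta^2).
$$
Hence $R\gtrsim\delta^2$, which proves Theorem 3. ∎
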